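# A Sharp Inverse-Variance Law for Linear Diffusion Models without Aligned Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Pehlevan computed the distribution generated by a partially trained linear diffusion model, assuming centered data and initial weights that share the eigenvectors of the data covariance. From numerical fits they inferred that a mode of variance $\lambda$ is learned in time proportional to $1/\lambda$. We remove both assumptions and prove the law in sharp form. For any initialization whose symmetric part lies strictly below the identity, the sampling map at training time $\tau$ is given by one explicit matrix exponential, up to an operator-norm error $O(\tau^{-1/2})$. The bound is uniform in the dimension, the spectrum and the noise range, and the error vanishes in the aligned case. A mode orthogonal to the data mean emerges when $2\eta\lambda\tau=\log\log(\lambda/\sigma_0^2)+O(1)$, where $\eta$ is the learning rate and $\sigma_0$ the final noise level. Other modes obey the same law up to a constant factor. Misalignment also has effects that the aligned theory misses: unlearned variance moves into learned modes, and the cost of relative accuracy $\varepsilon$ can rise from $\log(1/\varepsilon)$ to $1/\varepsilon$. Finally, we solve the local convolutional model, in which all but a bounded number of Fourier modes settle together.

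## 1 Introduction

A diffusion model involves two flows. Training moves the weights of a denoiser, and sampling uses that denoiser to move noise toward the data. Wang and Pehlevan [1] composed the two flows exactly for linear denoisers. Their central result, Proposition 4.2, gives the generated variance of each principal component during training.

That result leaves two questions. (i) What is generated when the initial weights are not aligned with the data? For a random initialization, the denoisers at different noise levels do not commute, and the sampler does not split into modes. (ii) Is the inverse-variance law true, and under what condition? In [1] its exponent for the generated distribution is obtained by fitting.

We answer both by cutting the sampler at the noise level $(2\eta\tau)^{-1/2}$. Above this level it follows the fully trained sampler. Below it, it follows an autonomous linear flow, generated by an accretive matrix times a positive definite one. Such a flow is bounded independently of the dimension, even when the two factors do not commute.

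**Main contributions.**

1. **Distribution dynamics without commutativity.** Theorem 4.2 extends [1, Prop. 4.2] to nonzero mean and to non-symmetric, noise-dependent initial weights.
2. **A sharp spectral law.** Theorem 4.3 gives matching upper and lower bounds on the emergence time, including a doubly logarithmic factor.
3. **The effects of misalignment.** Propositions 4.4 and 4.5 compute the variance transferred between modes and show that our stability condition is essentially necessary.
4. **Depth and locality.** We prove the law for aligned networks of every depth. We also give the generated spectrum of local convolutions, which [1] left to numerical integration.

## 2 Related Work and Motivation: Beyond Commuting Denoisers

**Linear diffusion models.** The probability-flow ODE with the exact Gaussian score is solved in [2, 3]. The closest work is [1], from which we take the model, the weight dynamics and the proposed law. It treats nonzero means and unaligned weights at the level of the weights, but its formulas for the generated distribution require commutativity. Merger and Goldt [4] study finite training sets; their training dynamics use centered data and zero initial weights. Hurault et al. [5] allow score errors that do not commute with the covariance, through an expansion for small errors around the optimum. Here the weight error has order one on every unlearned mode, so no such expansion is available.

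**Time scales of learning.** Recent papers examine critical slowing down [6], sequential learning in linear flow matching [7], and generalization and memorization in the lazy regime [8, 9]. We know of no earlier two-sided bound on the emergence times of generated variances with non-commuting weights.

**Tools.** The correspondence between training time $t$ and ridge penalty $1/t$ is classical [10], and it suggests where to cut the sampler. Lemma A.1 is a known fact about multiplicative perturbations of semigroup generators (see [11, 12]); we include its proof. The reduction of aligned deep networks to scalar equations is due to Saxe et al. [13].

## 3 Background

### 3.1 Training and sampling

We use the parametrization of [14]. At noise level $\sigma$, the denoiser $\mathbf D$ has loss
$$\mathcal L_\sigma=\mathbb E\,|\mathbf D(x+\sigma z;\sigma)-x|^2,$$
where $x$ is a data point and $z\sim\mathcal N(0,I)$. Samples are obtained by integrating
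$$\sigma\,\frac{dx}{d\sigma}=x-\mathbf D(x;\sigma),\qquad x(\sigma_T)=\sigma_T\xi,\quad \xi\sim\mathcal N(0,I), \tag{PF}$$
down to a level $\sigma_0\in(0,\sigma_T)$.

### 3.2 The converged linear model

The data are arbitrary, with mean $\mu\in\mathbb R^d$ and covariance $\Sigma=\sum_k\lambda_ku_ku_k^\top$. Write $\Sigma_\sigma=\Sigma+\sigma^2I$ and $m_k=u_k^\top\mu$. The best affine denoiser has weight matrix $I-M_\sigma^*$, where $M^*_\sigma=\sigma^2\Sigma_\sigma^{-1}$. Its sampler has linear part
$$A_\infty=g_\infty(\Sigma)^{1/2},\qquad g_\infty(\lambda)=\sigma_T^2\,\frac{\lambda+\sigma_0^2}{\lambda+\sigma_T^2}.$$
The target variance of mode $k$ is $\lambda_k^\infty=g_\infty(\lambda_k)$. It is close to $\lambda_k$ when $\sigma_0^2\ll\lambda_k\ll\sigma_T^2$.

## 4 Learning with an Unaligned Linear Denoiser

**Problem set-up.** As in [1], let $\mathbf D(x;\sigma)=W_\sigma x+\mathbf b_\sigma$. Each noise level is trained by gradient flow on $\mathcal L_\sigma$ at rate $\eta$, and we measure time by
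$$t=2\eta\tau .$$
The output of (PF) has the form $\tilde\mu_t+A_t\xi$. It is Gaussian with covariance $A_tA_t^\top$, and mode $k$ has variance $\tilde\lambda_k(t)=|A_t^\top u_k|^2$.

Let $B_\sigma=I-W_\sigma(0)$, measurable in $\sigma\in(0,\sigma_T]$, and let $\|\cdot\|$ be the operator norm.

**Assumption A.** The biases start at zero. There are a matrix $B$, constants $\kappa\ge\beta>0$ and a scale $\bar\sigma\in(0,\sigma_T]$ such that
$$\|B_\sigma\|\le\kappa,\qquad \|B_\sigma-B\|\le\kappa\sigma/\bar\sigma,\qquad B+B^\top\succeq2\beta I.$$

If the initialization does not depend on $\sigma$, take $\bar\sigma=\sigma_T$. The condition then says only that the symmetric part of $W(0)$ lies strictly below $I$. For centered data, the initial bias has no effect on $A_t$.

For example, let $W(0)$ have i.i.d. centered Gaussian or uniform entries of variance $\nu^2/d$. Its norm tends to $2\nu$, and the top eigenvalue of its symmetric part tends to $\sqrt2\,\nu$ [15]. So for $\nu^2<1/2$, Assumption A holds with high probability, with constants independent of $d$.

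**Throughout Section 4, $C$ depends only on $\kappa$, $\beta$ and $|\mu|$.**

### 4.1 Weight dynamics

Define
$$H=\begin{pmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{pmatrix},\qquad J=[\,I_d\;\;0\,],\qquad K=K_t=Je^{-tH}J^\top,\qquad \sigma_c=t^{-1/2}.$$
Then $0\prec K\preceq I$. For centered data, $K=e^{-t\Sigma}$ is a soft projection onto the unlearned modes. Put $M_\sigma=I-W_\sigma(t)$ and $R_\sigma=M_\sigma-BK$.

**Lemma 4.1 (Two noise regimes).** Under Assumption A, for $t\ge\bar\sigma^{-2}$ and all $\sigma\le\sigma_T$,
$$\|(M_\sigma-M^*_\sigma)\Sigma_\sigma\|\le C/t,\qquad |M_\sigma\mu-\mathbf b_\sigma|\le C/t. \tag{1}$$
For $\sigma\le\sigma_c$,
$$\|R_\sigma\|\le C\frac{\sigma}{\sigma_c},\qquad \|R_\sigma\Sigma^{1/2}\|\le C\sqrt{\sigma\sigma_c},\qquad \|K\Sigma^{1/2}\|\le C\sigma_c. \tag{2}$$
(Proof in App. A.1.)

### 4.2 Sampling dynamics

Set
$$\Gamma_t=\int_{\sigma_0}^{\sigma_T}e^{-t\sigma^2}\frac{d\sigma}{\sigma},\qquad L_t=\max\Big\{0,\log\frac{\sigma_c}{\sigma_0}\Big\},\qquad g_t(\lambda)=\sigma_T^2\exp\Big(-\int_{\lambda+\sigma_0^2}^{\lambda+\sigma_T^2}\frac{1-e^{-tz}}{z}\,dz\Big).$$

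**Theorem 4.2 (Generated distribution without alignment).** Under Assumption A, for every $t\ge\bar\sigma^{-2}$,
$$\big\|A_t-e^{-\Gamma_tBK_t}\,g_t(\Sigma)^{1/2}\big\|\le Ct^{-1/2}, \tag{3}$$
$$\big\|A_t-e^{-L_tBK_t}A_\infty\big\|\le Ct^{-1/2}, \tag{4}$$
and
$$|\tilde\mu_t-\mu+A_t\mu/\sigma_T|\le Ct^{-1}\log(\sigma_T/\sigma_0).$$
If $\mu=0$ and $B_\sigma\equiv B$, the right side of (3) may be replaced by $C\,d_\Sigma(B)\,t^{-1/2}$, where
$$d_\Sigma(B)=\min\{\|B-B_0\|:B_0\Sigma=\Sigma B_0\}.$$
(Proof in App. A.)

*Interpretation.* For centered data and $W_\sigma(0)=\sum_kQ_ku_ku_k^\top$, we have $d_\Sigma(B)=0$, and (3) gives
$$\tilde\lambda_k(t)=g_t(\lambda_k)\exp\big(-2(1-Q_k)\Gamma_te^{-t\lambda_k}\big). \tag{5}$$
This is [1, Prop. 4.2] with its exponential integrals written out. In general, (4) says that the model produces a converged sample and then damages it. The damage comes from the untrained weights $BK_t$, acting over a range of length $L_t$ in $\log\sigma$.

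### 4.3 The spectral law

For $0<\varepsilon\le1/2$, define the *emergence time* and the *settling time*
$$t_k^*=\sup\{t:\tilde\lambda_k(t)\le\tfrac12\lambda_k^\infty\},\qquad t_k^\varepsilon=\sup\{t:|\tilde\lambda_k(t)/\lambda_k^\infty-1|\ge\varepsilon\},$$
with $\sup\emptyset=0$. Then $t_k^*\le t_k^\varepsilon$. We use last exit times because a variance can pass through its target before the mode is learned. Let
$$\ell_k=\log\log(\lambda_k/\sigma_0^2).$$

**Theorem 4.3 (Sharp inverse-variance law).** Under Assumption A there is a constant $C$ with the following property. Suppose $16\sigma_0^2\le\lambda_k\le\bar\sigma^2$. If $\mu\ne0$, suppose also $\lambda_k\le1/C$. Then
$$\frac{\ell_k-C}{1+C|m_k|}\;\le\;\lambda_kt_k^*\;\le\;(\ell_k+C)(1+C|m_k|), \tag{6}$$
and
$$\lambda_kt_k^\varepsilon\le\begin{cases}C\ell_k/\varepsilon^2&\text{in general},\\ C\ell_k/\varepsilon&\text{if }m_k=0.\end{cases} \tag{7}$$
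(Proof in App. B.)

*Interpretation.* For centered data, every admissible initialization gives the emergence time
$$\tau_k^*=\frac{\log\log(\lambda_k/\sigma_0^2)+O(1)}{2\eta\lambda_k}.$$
No spectral gap is needed. A nonzero mean changes the leading term by at most a constant factor. Since $\sum_km_k^2=|\mu|^2$, that factor is $1+O(\delta)$ for all but $|\mu|^2/\delta^2$ modes.

The factor $\ell_k$ does not conflict with the fits in [1]. Those record first passage through the geometric or harmonic mean of the initial and target variances, which can occur far from the target.

### 4.4 What misalignment changes

**Proposition 4.4 (Transfer of unlearned variance).** Fix $\mu=0$, $\Sigma$, $\sigma_T$ and an initialization satisfying Assumption A. Let $\theta>0$ not be an eigenvalue of $\Sigma$, and use subscripts $+$ and $-$ for the eigenspaces above and below $\theta$. Let $\sigma_0\to0$ with $t=\theta^{-1}\log\log(1/\sigma_0)$. Then
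$$A_tA_t^\top\to\begin{pmatrix}V_++GV_-G^\top&0\\0&0\end{pmatrix},\qquad G=B_{+-}B_{--}^{-1},\quad V=\sigma_T^2\Sigma\,\Sigma_{\sigma_T}^{-1}.$$
(Proof in App. C.1.)

*Interpretation.* The learned modes receive variance from the unlearned ones. Take
$$B_\sigma\equiv\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \Sigma=\operatorname{diag}(1,2\varepsilon),\qquad \theta=3\varepsilon<1,\qquad\sigma_T\ge1 .$$
The limiting relative error of the first mode is $V_-/V_+\ge2\varepsilon$. Hence $t_1^\varepsilon\ge(1-o(1))\ell_1/(3\varepsilon)$, and the second bound in (7) has the optimal order. Under alignment, (5) gives the much smaller bound $\lambda_kt_k^\varepsilon\le\ell_k+\log(1/\varepsilon)+C$.

**Proposition 4.5 (The stability condition is needed).** Let $B_\sigma\equiv B$, where $B$ is not a multiple of $I$ and $B+B^\top$ has a negative eigenvalue. Fix $\sigma_T\ge1$. There are centered data, a mode with $\lambda_k=1$ and an exponent $a>0$ such that
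$$\tilde\lambda_k(\sigma_0^{-a})\to\infty\qquad\text{as }\sigma_0\to0 .$$
(Proof in App. C.2.)

The settling time is then at least a power of $1/\sigma_0$. So among non-scalar, noise-independent initializations, Assumption A is necessary for (7) to hold on all data, apart from the boundary case $\lambda_{\min}(B+B^\top)=0$.

## 5 Extensions to Depth and Local Convolution

In this section the data are centered and there is no bias.

### 5.1 Deep linear networks

**Proposition 5.1 (Every depth).** Let $W_\sigma=W_n\cdots W_1$, with all layers trained by gradient flow from $W_j(0)=\sum_kQ_k^{1/n}u_ku_k^\top$, where $0<Q_k<1$. If $16\sigma_0^2\le\lambda_k\le\sigma_T^2$, then both $\lambda_kt_k^*$ and $\lambda_kt_k^\varepsilon$ equal
$$\ell_k/n+O(1).$$
The implied constant depends only on $n$, $Q_k$ and $\varepsilon$. (Proof in App. D.1.)

### 5.2 Local convolution

Let $\mathbf D(x;\sigma)=w_\sigma*x$ be a circular convolution on $\mathbb R^N$, with taps indexed by $-r,\dots,r$ and $2r+1\le N$. Let $\Sigma_{\rm p}$ be the spatially averaged covariance of patches of length $2r+1$, and $e_0$ the identity filter. All noise levels start from one filter $w(0)$. Here we set $t=2N\eta\tau$. For a frequency $\omega=2\pi k/N$, let $c_\omega=(\cos j\omega)_{j=-r}^r$.

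**Proposition 5.2 (Generated spectrum of a local filter).** The generated variance at frequency $\omega$ satisfies
$$\log\tilde\lambda_\omega(t)=c_\omega^\top\Big[(\log g_t)(\Sigma_{\rm p})\,e_0-2\Gamma_t\,e^{-t\Sigma_{\rm p}}\big(e_0-w(0)\big)\Big]. \tag{8}$$
Suppose also that $\Sigma_{\rm p}\succ0$ and that the central tap of $w(0)$ is not $1$. Define $t_\omega^\varepsilon$ relative to $\tilde\lambda_\omega(\infty)$. There is one eigenvalue $\theta_*$ of $\Sigma_{\rm p}$ such that, for all but at most $2r$ frequencies,
$$t_\omega^\varepsilon=\theta_*^{-1}\log\log(1/\sigma_0)+O(1)$$
as $\sigma_0\to0$ with all other parameters fixed. (Proof in App. D.2.)

*Interpretation.* To leading order, the settling time does not depend on the variance of the Fourier mode. This is a linear counterpart of the nearly simultaneous emergence that [1] observed in convolutional U-Nets. At convergence, with $\sigma_0\to0$ and $\sigma_T\to\infty$, the log-spectrum is the cosine transform of the central column of $\log\Sigma_{\rm p}$. At every time the spectrum has Bloomfield's exponential form [16].

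| Architecture | Generated distribution in [1] | This paper |
|---|---|---|
| One layer, aligned and centered | Exact formula, fitted law | Sharp law |
| One layer, unaligned or non-centered | Not solved | Formula with dimension-free error, two-sided law |
| Deep, aligned | Exact formula for two symmetric layers, fitted law | Sharp law at every depth |
| Local convolution | Numerical integration | Exact formula, simultaneous settling |

## 6 Discussion

The order in which a linear diffusion model acquires its modes does not depend on alignment. The accuracy of an acquired mode does, because unaligned weights pass it the variance of modes that are still unlearned.

**Scope of the assumptions.** We keep three idealizations of [1]: linear denoisers, full-batch gradient flow, and separate weights at each noise level. The deep result also keeps alignment. For $m_k\neq0$ we do not claim that the power $\varepsilon^{-2}$ in (7) is optimal.

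**Size of the correction.** For $\sigma_0=0.002$ and $\lambda_k=1$, the factor $\ell_k$ is about $2.5$, and it varies very slowly along the spectrum. Our constants are not optimized, so the lower bound in (6) is informative only for large $\lambda_k/\sigma_0^2$. Theorem 4.2 and the upper bounds need no such limit.

# Appendix

## A Detailed Derivations for the Generated Distribution

Let $\mathbf e$ be the last basis vector of $\mathbb R^{d+1}$. Put
$$H_\sigma=H+\sigma^2J^\top J,\qquad \hat J=[\,I\;\;-\mu\,],\qquad \rho=\|\hat J\|=\sqrt{1+|\mu|^2}.$$
Block multiplication gives, for $\sigma\ge0$,
$$H_\sigma\hat J^\top=J^\top\Sigma_\sigma,\qquad H_\sigma\mathbf e=(\mu,1),\qquad (v,a)^\top H(v,a)=v^\top\Sigma v+(\mu^\top v+a)^2. \tag{9}$$

### A.1 Proof of Lemma 4.1

The gradient of $\mathcal L_\sigma$ in $[W_\sigma\;\mathbf b_\sigma]$ is $2([W_\sigma\;\mathbf b_\sigma]H_\sigma-JH)$. So $\tilde M_\sigma=[M_\sigma\;\,-\mathbf b_\sigma]$ solves $\partial_t\tilde M_\sigma=-\tilde M_\sigma H_\sigma+\sigma^2J$, starting from $B_\sigma J$. Hence
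$$\tilde M_\sigma=B_\sigma Je^{-tH_\sigma}+\sigma^2\int_0^tJe^{-rH_\sigma}dr=\sigma^2JH_\sigma^{-1}+\Delta_\sigma e^{-tH_\sigma}, \tag{10}$$
where $\Delta_\sigma=B_\sigma J-\sigma^2JH_\sigma^{-1}$.

By (9), $JH_\sigma^{-1}=\Sigma_\sigma^{-1}\hat J$. Thus $\|\Delta_\sigma\|\le\kappa+\rho$, and
$$(M_\sigma-M_\sigma^*)\Sigma_\sigma=\Delta_\sigma e^{-tH_\sigma}H_\sigma\hat J^\top,\qquad M_\sigma\mu-\mathbf b_\sigma=\Delta_\sigma e^{-tH_\sigma}H_\sigma\mathbf e,\qquad K\Sigma=Je^{-tH}H\hat J^\top .$$
Since $xe^{-tx}\le1/t$ for $x\ge0$, this proves (1) and $\|K\Sigma\|\le C/t$.

Now let $\sigma\le\sigma_c\le\bar\sigma$. Duhamel's formula gives $\|e^{-tH_\sigma}-e^{-tH}\|\le t\sigma^2$. The first expression in (10) then yields
$$\|R_\sigma\|\le\kappa\sigma/\bar\sigma+(\kappa+1)t\sigma^2\le C\sigma/\sigma_c .$$
By (1), $\|M_\sigma\Sigma\|\le C/t+\sigma^2$, so $\|R_\sigma\Sigma\|\le C\sigma_c^2$. The rest of (2) follows from $\|F\Sigma^{1/2}\|^2\le\|F\Sigma\|\,\|F\|$, applied to $F=R_\sigma$ and $F=K$. ∎

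### A.2 The low-noise semigroup

Write $S(s)=e^{-sBK}$.

**Lemma A.1.** Let $B$ be a complex matrix with $\|B\|\le\kappa$ and $B+B^*\succeq2\beta I$, and let $K\succeq0$. For all $s>0$,
$$\|S(s)\|\le C,\qquad\|KS(s)\|\le C/s,$$
with $C$ depending only on $\kappa$ and $\beta$.

*Proof.* Let $\delta=\frac12\arcsin(\beta/\kappa)$. Take $z\neq0$ with $|\arg z|\le\pi/2+\delta$, and let $y=(z+BK)x$. Then
$$\langle y,Kx\rangle=z\langle x,Kx\rangle+\langle BKx,Kx\rangle .$$
The last term has modulus at least $\beta|Kx|^2$, and its argument is at most $\pi/2-2\delta$ in absolute value. The angle between the two terms is therefore at most $\pi-\delta$, so their sum has modulus at least $\beta\sin\delta\,|Kx|^2$. It follows that $|Kx|\le C|y|$, and then $|zx|=|y-BKx|\le C|y|$. Thus $z+BK$ is invertible, with
$$\|(z+BK)^{-1}\|\le C/|z|,\qquad\|K(z+BK)^{-1}\|\le C .$$

Now use $S(s)=\frac1{2\pi i}\int e^{sz}(z+BK)^{-1}dz$. The contour consists of the rays $\arg z=\pm(\pi/2+\delta)$, $|z|\ge1/s$, joined by the arc $|z|=1/s$ through the positive axis. On it, $\int|e^{sz}|\,|dz|/|z|\le C$ and $\int|e^{sz}|\,|dz|\le C/s$. ∎

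### A.3 Stability of the sampler

For $\sigma\le\sigma'\le\sigma_T$, let $U(\sigma,\sigma')$ solve $\sigma\partial_\sigma U=M_\sigma U$ with $U(\sigma',\sigma')=I$. We claim that $\|U(\sigma,\sigma')\|\le C$.

Above $\sigma_c$, we have $M_\sigma^*\succeq0$ and, by (1), $\|M_\sigma-M^*_\sigma\|\le C/(t\sigma^2)$. Differentiating the squared norm of a solution gives
$$\|U\|\le\exp\int_{\sigma_c}^\infty \frac{C\,dr}{tr^3}\le C .$$
Below $\sigma_c$,
$$U(\sigma,\sigma')=S\big(\log\tfrac{\sigma'}{\sigma}\big)-\int_\sigma^{\sigma'}S\big(\log\tfrac r\sigma\big)R_r\,U(r,\sigma')\,\frac{dr}r .$$
By (2), $\int_0^{\sigma_c}\|R_r\|\,dr/r\le C$. Lemma A.1 and Grönwall's inequality give $\|U\|\le C$. Composing the two ranges proves the claim.

Consequently, any solution of $\sigma\partial_\sigma Y=M_\sigma Y+F_\sigma$ satisfies
$$\|Y_\sigma\|\le C\|Y_{\sigma'}\|+C\int_\sigma^{\sigma'}\|F_r\|\,\frac{dr}{r}. \tag{11}$$

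### A.4 Proof of Theorem 4.2

Define
$$X_\sigma=\sigma_TU(\sigma,\sigma_T),\qquad X^*_\sigma=\sigma_T\Sigma_\sigma^{1/2}\Sigma_{\sigma_T}^{-1/2},\qquad Z=X_0^* .$$
Then $X_{\sigma_0}=A_t$, $X^*_{\sigma_0}=A_\infty$ and $\sigma\partial_\sigma X^*=M^*_\sigma X^*$. Also $\|X_\sigma^*-Z\|\le\sigma$, and $Z$ is $\Sigma^{1/2}$ times a contraction.

**High noise.** The difference $X-X^*$ vanishes at $\sigma_T$. Its forcing is $F_r=(M_r-M_r^*)X_r^*$, of norm at most $C/(tr)$ by (1). So (11) gives
$$\|X_\sigma-X_\sigma^*\|\le C/(t\sigma).$$
If $\sigma_0\ge\sigma_c$, then $L_t=0$ and (4) follows.

**Low noise.** Suppose $\sigma_0<\sigma_c$. For $\sigma\le\sigma_c$, put $s=\log(\sigma_c/\sigma)$ and $Y_\sigma=X_\sigma-S(s)Z$. The previous step gives $\|Y_{\sigma_c}\|\le C\sigma_c$, and the forcing of $Y$ is $R_\sigma S(s)Z$. By (2) and Lemma A.1,
$$\|S(s)Z-Z\|\le\int_0^s\|S(r)BKZ\|\,dr\le Cs\sigma_c .$$
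Using (2) again,
$$\|R_\sigma S(s)Z\|\le C\sigma_c(e^{-s/2}+se^{-s}).$$
The right side is integrable in $s$, so (11) gives
$$\|A_t-S(L_t)Z\|\le C\sigma_c\qquad\text{when }L_t>0. \tag{12}$$
Since $\|A_\infty-Z\|\le\sigma_0<\sigma_c$, we obtain (4).

**From (4) to (3).** Let $y=\lambda+\sigma_0^2$, so that $g_\infty(\lambda)\le y$. The inequality $e^{-z}\le1/(1+z)$ gives
$$1\le \frac{g_t(\lambda)}{g_\infty(\lambda)}\le\exp\int_{ty}^\infty\frac{dz}{z(1+z)}=1+\frac1{ty}. \tag{13}$$
Hence $\|g_t(\Sigma)^{1/2}-A_\infty\|\le\sigma_c$.

Split the integral defining $\Gamma_t$ at $\sigma_c$, using $1-e^{-x}\le x$ below and $e^{-x}\le1/x$ above. This gives
$$|\Gamma_t-L_t|\le\tfrac12\min\{1,\sigma_c^2/\sigma_0^2\}. \tag{14}$$
Since $\|KA_\infty\|\le C\sigma_c+\sigma_0$,
$$\|(S(\Gamma_t)-S(L_t))A_\infty\|\le C|\Gamma_t-L_t|\,\|KA_\infty\|\le C\sigma_c .$$
Together with (4) and Lemma A.1, these bounds prove (3).

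**The mean.** The sample mean minus $\mu$ starts at $-\mu$ and has forcing $M_\sigma\mu-\mathbf b_\sigma$. Its homogeneous part ends at $-A_t\mu/\sigma_T$. By (1) and (11), the remainder is at most $Ct^{-1}\log(\sigma_T/\sigma_0)$.

**Near alignment.** For $\mu=0$ and $B_\sigma\equiv B$, formula (10) reads
$$M_\sigma=e^{-t\sigma^2}Be^{-t\Sigma}+\sigma^2\Sigma_\sigma^{-1}(I-e^{-t\Sigma_\sigma}). \tag{15}$$
If $B$ commutes with $\Sigma$, all these matrices commute, and integration shows that the error in (3) is zero. If $d_\Sigma(B)\ge\beta/4$, the refined bound follows from (3).

Otherwise choose a minimizer $B_0$, and let $B(\zeta)=B_0+\zeta(B-B_0)$ on the complex disc $|\zeta|\le\beta/(4d_\Sigma(B))$. There $\|B(\zeta)-B\|\le\beta/2$. The estimates above apply to the complex matrices (15), with constants $2\kappa$ and $\beta/2$. So the error matrix in (3) is holomorphic in $\zeta$, bounded by $C\sigma_c$ on the disc, and zero at $\zeta=0$. Schwarz's lemma bounds its value at $\zeta=1$ by $Cd_\Sigma(B)\sigma_c$. ∎

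## B Detailed Derivations for the Spectral Law

### B.1 Weighted semigroup bounds

Write $E=e^{-tH}$.

**Lemma B.1.** Let $\ell\ge1$, $0<L\le e^\ell$ and $S=S(L)$. Suppose $\mu=0$ or $t\ge2\ell$. Then
$$\|(I-S)K^{-1/2}\|^2\le CL,\qquad\|(I-S)\Sigma^{1/2}\|^2\le\frac{C\ell}t,\qquad\|K^{1/2}S\Sigma^{1/2}\|^2\le\frac{C\ell}{tL}.$$

*Proof.* We have $(I-S)K^{-1}=\int_0^LS(r)B\,dr$. Hence
$$\|(I-S)K^{-1/2}\|^2\le\|(I-S)K^{-1}\|\,\|I-S\|\le CL .$$

Next we show
$$\Sigma\preceq\frac{2\rho^2\ell}{t}I+\frac{e^{-\ell}}tK^{-1}. \tag{16}$$
The scalar inequality $tx\le\ell+e^{tx-\ell}$ proves this when $\mu=0$. In general it gives $H\preceq(\ell/t)I+(e^{-\ell}/t)E^{-1}$. Evaluate this at $p=EJ^\top K^{-1}v$, which has the form $(v,a)$ and satisfies $p^\top E^{-1}p=v^\top K^{-1}v$. By (9),
$$v^\top\Sigma v+(\mu^\top v+a)^2\le\frac\ell t(|v|^2+a^2)+\frac{e^{-\ell}}t\,v^\top K^{-1}v .$$
Now $a^2\le2(\mu^\top v)^2+2(\mu^\top v+a)^2$ and $\ell/t\le1/2$. Absorbing the last square into the left side proves (16).

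It follows that, for every matrix $F$,
$$\|F\Sigma^{1/2}\|^2\le \frac{C\ell}t\|F\|^2+\frac{1}{tL}\|FK^{-1/2}\|^2 .$$
The choice $F=I-S$ gives the second bound. For $F=K^{1/2}S$, we have $\|F\|^2\le\|S\|\,\|KS\|\le C/L$. Also $FK^{-1/2}=\exp(-LK^{1/2}BK^{1/2})$ is a contraction, because $K^{1/2}BK^{1/2}$ has nonnegative symmetric part. This gives the third bound. ∎

In the rest of this appendix, drop the index $k$ and write $L=L_t$, $S=S(L)$ and $\alpha=\sqrt{\lambda^\infty}$. The hypotheses of Theorem 4.3 give $\ell\ge1$ and $\lambda/2\le\alpha^2\le2\lambda$. We use only times with $t\lambda\ge1$. For these, Theorem 4.2 applies and
$$L=\tfrac12\big(e^\ell-\log(t\lambda)\big)_+\le e^\ell/2 . \tag{17}$$

### B.2 Settling time

Let $t\lambda\ge2\ell$. If $\mu\neq0$, we may assume $\lambda\le1/2$, so that $t\ge2\ell$. By (12) and Lemma B.1, or by (4) if $L=0$,
$$\|A_t-A_\infty\|\le C\sqrt{\ell/t}. \tag{18}$$
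Thus $|\tilde\lambda^{1/2}-\alpha|\le\varepsilon\alpha/3$ once $t\lambda\ge C\ell/\varepsilon^2$. This proves the first case of (7).

If $m=0$, then $(u,0)$ is an eigenvector of $H_\sigma$ with eigenvalue $\lambda+\sigma^2$. By (10), $|(M_\sigma-M^*_\sigma)u|\le Ce^{-t(\lambda+\sigma^2)}$. Apply (11) to $(X-X^*)u$, and then use (14) and (17):
$$|(A_t-A_\infty)u|\le Ce^{-t\lambda}\big(\sqrt\lambda\,\Gamma_t+t^{-1/2}\big)\le C\sqrt\lambda\,e^{\ell-t\lambda}.$$
Moreover,
$$\tilde\lambda-\alpha^2=2\alpha\,u^\top(A_t-A_\infty)u+|(A_t-A_\infty)^\top u|^2 .$$
With (18), the relative error is at most $Ce^{\ell-t\lambda}+C\ell/(t\lambda)\le C\ell/(t\lambda)$. This proves the second case.

### B.3 Emergence time: upper bound

Put $\hat u=(u,-m)$. By (9),
$$H\hat u=\lambda(u,0),\qquad|(H-\lambda)\hat u|=\lambda|m|. \tag{19}$$
Let $D$ and $D'$ be large constants, to be chosen, and set $\delta=D|m|\lambda$. Until they are chosen, $C$ does not depend on them.

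If $D|m|>1/2$, the upper bound in (6) follows from (7) with $\varepsilon=1/2$. So assume $D|m|\le1/2$, and let
$$t\ge(\ell+D')/(\lambda-\delta).$$

We first find $u'\in\mathbb R^d$ such that
$$|u-u'|\le C/D,\qquad u'^\top Ku'\le e^{-t(\lambda-\delta)}. \tag{20}$$
If $m=0$, take $u'=u$. Otherwise let $P$ be the spectral projection of $H$ onto $[\lambda-\delta,\infty)$. By (19),
$$|(I-P)(u,0)|=\lambda^{-1}|H(I-P)\hat u|\le|(I-P)\hat u|\le1/D .$$
Also $1=\mathbf e^\top H\mathbf e\le\lambda+|H\mathbf e|\,|P\mathbf e|$. Since $\lambda\le1/2$ and $|H\mathbf e|=\rho$, we get $|P\mathbf e|\ge1/(2\rho)$. Define
$$q=P(u,0)-\frac{\mathbf e^\top P(u,0)}{|P\mathbf e|^2}\,P\mathbf e .$$
This is the component of $P(u,0)$ orthogonal to $P\mathbf e$. So $|q|\le1$, $q$ lies in the range of $P$, and $q=(u',0)$ for some $u'$. Since $|\mathbf e^\top P(u,0)|=|\mathbf e^\top(I-P)(u,0)|\le1/D$, we have $|u-u'|\le(1+2\rho)/D$. Finally $u'^\top Ku'=q^\top Eq\le e^{-t(\lambda-\delta)}$. This proves (20).

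By (17), (20) and Lemmas A.1 and B.1,
$$|(I-S)u|\le C/D+C\sqrt L\,|K^{1/2}u'|\le C/D+Ce^{-D'/2}.$$
The bound is trivial if $L=0$. Now use (4), $A_\infty u=\alpha u$ and $t\lambda\ge D'$:
$$\tilde\lambda^{1/2}\ge u^\top A_tu\ge\alpha\big(1-C/D-Ce^{-D'/2}-C/\sqrt{D'}\big).$$
For large $D$ and $D'$, this is at least $0.9\,\alpha$. Therefore
$$\lambda t^*\le\frac{\ell+D'}{1-D|m|}\le(\ell+D')(1+2D|m|).$$

### B.4 Emergence time: lower bound

Choose $D$ and $D'$ afresh. Set $\delta=D|m|\lambda$ and
$$t=(\ell-D')/(\lambda+\delta).$$
We may assume that $\ell$ exceeds any fixed constant, since for bounded $\ell$ the claim holds by enlarging $C$. In particular, assume $\ell\ge2D'$ and $1\le t\lambda\le\ell$. Then (17) gives $L\ge e^\ell/4$. Also
$$\ell/t\le2(\lambda+\delta)\le2\lambda(1+D|\mu|). \tag{21}$$
When $\mu\ne0$, we choose the constant in the hypothesis $\lambda\le1/C$ so that the right side is at most $1/2$. Lemma B.1 then applies.

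Let $Y=S\Sigma^{1/2}$. By (12) and $J\hat u=u$,
$$\tilde\lambda^{1/2}\le|\hat u^\top J^\top Y|+Ct^{-1/2}.$$
Write $\hat u=p_1+p_2$, where $p_1$ is its component in the spectral subspace of $H$ for $[0,\lambda+\delta]$. Since $\|E^{1/2}J^\top Y\|=\|K^{1/2}Y\|$, Lemma B.1 gives
$$|p_1^\top J^\top Y|\le|E^{-1/2}p_1|\,\|K^{1/2}Y\|\le Ce^{(\ell-D')/2}\sqrt{\frac{\ell}{tL}}\le Ce^{-D'/2}\sqrt{\frac\ell t}.$$

If $m=0$, then $p_2=0$. Otherwise we use (19) and the fact that $x/(x-\lambda)^2$ decreases on $(\lambda,\infty)$, which give
$$|p_2|\le1/D,\qquad p_2^\top Hp_2\le(\lambda+\delta)/D^2 .$$
By (9), $J^\top\Sigma J\preceq H$. Hence
$$|p_2^\top J^\top Y|\le(p_2^\top Hp_2)^{1/2}+|p_2|\,\|(I-S)\Sigma^{1/2}\|\le\frac{\sqrt{\lambda+\delta}+C\sqrt{\ell/t}}{D}.$$

Combining these bounds with (21),
$$\tilde\lambda^{1/2}\le C\sqrt{\lambda(1+D|\mu|)}\,\big(D^{-1}+e^{-D'/2}+\ell^{-1/2}\big).$$
Choose $D$ large, then $D'$, then the threshold for $\ell$. We obtain $\tilde\lambda(t)\le\lambda/4\le\lambda^\infty/2$. Thus
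$$\lambda t^*\ge\frac{\ell-D'}{1+D|m|},$$
which completes the proof of Theorem 4.3. ∎

## C Detailed Derivations for the Effects of Misalignment

### C.1 Proof of Proposition 4.4

Let $P_\pm$ be the two spectral projections. Choose $\lambda_-<\theta<\lambda_+$ with no eigenvalue in $(\lambda_-,\lambda_+)$. Here $K=e^{-t\Sigma}$ and $L=L_t\sim e^{\theta t}$. By Lemma A.1,
$$\|P_-S(L)\|\le\|P_-K^{-1}\|\,\|KS(L)\|\le Ce^{t\lambda_-}/L\to0,$$
$$\|P_+B^{-1}(I-S(L))\|=\Big\|\int_0^LP_+KS(r)\,dr\Big\|\le CLe^{-t\lambda_+}\to0 .$$

The matrices $S(L)$ are bounded. Any limit point $\Pi$ satisfies $P_-\Pi=0$ and $I-\Pi=BP_-F$ for some $F$. The block $B_{--}$ is invertible, since its symmetric part is positive definite. Applying $P_-$ to the second identity gives $P_-F=B_{--}^{-1}P_-$. So the only limit point is
$$\Pi=\begin{pmatrix}I&-G\\0&0\end{pmatrix}.$$
By (4), $A_t\to\Pi V^{1/2}$, and the claim follows. ∎

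### C.2 Proof of Proposition 4.5

The set $\{v:v^\top Bv<0\}$ is nonempty and open, while the real eigenvectors of $B$ lie in finitely many proper subspaces. So there are orthonormal vectors $v,u$ and numbers $\gamma,\chi>0$ with
$$Bv=-\gamma v+\chi u .$$
Take $\Sigma=I-vv^\top$, the mode $u$, and $t=\sigma_0^{-a}$ with $0<a<2\gamma/(1+\gamma)$.

By (15), $M_\sigma$ acts on $v^\perp$ as multiplication by $\sigma^2/(1+\sigma^2)$, up to an error $O(e^{-t})$. Drop this error. Both generators are bounded, so both propagators are at most a fixed power of $1/\sigma_0$. By Duhamel's formula, $A_t$ changes by $e^{-t}\sigma_0^{-O(1)}=o(1)$.

In the modified system, the solution starting from $\sigma_Tv$ is $yv+hu$, where
$$\sigma y'=\big(1-(1+\gamma)e^{-t\sigma^2}\big)y,\qquad\sigma h'=\frac{\sigma^2}{1+\sigma^2}h+\chi e^{-t\sigma^2}y .$$
Hence
$$y(\sigma)=\sigma\exp\Big((1+\gamma)\int_\sigma^{\sigma_T}e^{-tr^2}\frac{dr}r\Big),\qquad -h(\sigma_0)=\chi\int_{\sigma_0}^{\sigma_T}\sqrt{\frac{1+\sigma_0^2}{1+\sigma^2}}\,e^{-t\sigma^2}y(\sigma)\,\frac{d\sigma}\sigma .$$
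For $\sigma\le\sigma_c$, we have $y(\sigma)\ge c\,\sigma(\sigma_c/\sigma)^{1+\gamma}$ with $c=c(\gamma)>0$. Since $a<2$, eventually $2\sigma_0\le\sigma_c$. The last integrand is positive, and restricting it to $[\sigma_0,2\sigma_0]$ gives
$$|h(\sigma_0)|\ge c'\sigma_0^{\,a(1+\gamma)/2-\gamma}\to\infty .$$
Finally, $|A_t^\top u|\ge|u^\top A_tv|=|h(\sigma_0)|+o(1)$. ∎

## D Detailed Derivations for Deep and Convolutional Networks

### D.1 Proof of Proposition 5.1

By uniqueness of the gradient flow, the layers remain equal and diagonal in the eigenbasis. Fix a mode and put
$$x=\lambda t,\qquad y=\sigma^2/\lambda,\qquad c^*=\frac1{1+y},\qquad\gamma=2-\frac2n .$$
The product $c$ of the layer weights satisfies
$$\partial_xc=n(1+y)c^\gamma(c^*-c),\qquad c|_{x=0}=Q,$$
so it moves monotonically to $c^*$. Integrating (PF),
$$\log\frac{\tilde\lambda}{\lambda^\infty}=\int_{y_0}^{y_T}(c-c^*)\frac{dy}y,\qquad y_0=\exp(-e^\ell),\quad y_T\ge1 .$$
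Choose $y_1\in(0,1]$ with $c^*(y_1)\ge(1+Q)/2$, and let $x\ge1/y_1$. Constants below depend on $n$ and $Q$.

**The range $y\le y_1$.** Here $Q\le c\le c^*\le1$, so $c^*-c\le e^{-Q^2x}$. Hence $\int_0^\infty|c^\gamma-(c^*)^\gamma|\,dx\le C$, and
$$c^*-c=(c^*-Q)\exp\Big(-n(1+y)\int_0^xc^\gamma\Big)\asymp\exp\big(-nx(1+y)^{1-\gamma}\big).$$
For $y\le1/x$ this is comparable to $e^{-nx}$. The range $1/x\le y\le y_1$ contributes at most $e^{-Q^2x}\log x$ in absolute value.

**The range $y\ge y_1$.** While $c\ge2c^*$, we have $\partial_xc\le-yc^3/2$. So at $x=1$ we have $c\le\max\{2c^*,y^{-1/2}\}$, which is integrable against $dy/y$ on $[y_1,\infty)$. Since $|c-c^*|$ decreases to zero in $x$, dominated convergence shows that this range contributes $o(1)$.

Therefore, as $x\to\infty$, uniformly in $\sigma_0$ and $\sigma_T$,
$$\log(\tilde\lambda/\lambda^\infty)=-h\,e^{-nx}(e^\ell-\log x)_++o(1),\qquad 1/C\le h\le C .$$
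For a large constant $D$, the relative error is below $\varepsilon$ whenever $x\ge\ell/n+D$. At $x=\ell/n-D$, the right side is below $-1$ once $\ell$ is large. For bounded $\ell$ the lower bound is trivial. Since $t^*\le t^\varepsilon$, both claims follow. ∎

### D.2 Proof of Proposition 5.2

Let $T_\sigma=\Sigma_{\rm p}+\sigma^2I$. Up to a constant, the loss is $N(w^\top T_\sigma w-2w^\top\Sigma_{\rm p}e_0)$. As in [1], gradient flow gives
$$e_0-w_\sigma(t)=e^{-tT_\sigma}(e_0-w(0))+\sigma^2T_\sigma^{-1}(I-e^{-tT_\sigma})e_0 .$$
The sampler is diagonal in the Fourier basis, and the multiplier of $w_\sigma$ has real part $c_\omega^\top w_\sigma$. Since $c_\omega^\top e_0=1$,
$$\log\tilde\lambda_\omega=c_\omega^\top\Big[(\log\sigma_T^2)\,e_0-2\int_{\sigma_0}^{\sigma_T}(e_0-w_\sigma)\frac{d\sigma}\sigma\Big].$$
On the eigenspace of $\Sigma_{\rm p}$ with eigenvalue $\theta$, substitute $z=\theta+\sigma^2$. This gives (8).

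Let $\Pi_\theta$ be the spectral projections of $\Sigma_{\rm p}$, and define
$$a_\theta(\omega)=c_\omega^\top\Pi_\theta(e_0-w(0)).$$
These are cosine polynomials of degree at most $r$. Their sum has a nonzero constant term, by the assumption on the central tap. Let $\theta_*$ be the smallest eigenvalue with $a_{\theta_*}\not\equiv0$. This polynomial has at most $2r$ zeros in $[0,2\pi)$.

At any other frequency, (8) and (13) give, as $t\to\infty$ and uniformly in $\sigma_0$,
$$\log\frac{\tilde\lambda_\omega(t)}{\tilde\lambda_\omega(\infty)}=-2\Gamma_te^{-t\theta_*}\big(a_{\theta_*}(\omega)+o(1)\big)+o(1).$$
Put $t_0=\theta_*^{-1}\log\log(1/\sigma_0)$. By (14), as $\sigma_0\to0$, the quantity $\Gamma_te^{-t\theta_*}$ tends to $e^{\theta_*D}$ at $t=t_0-D$. For all $t\ge t_0+D$ it is at most $(1+o(1))e^{-\theta_*D}$. For a sufficiently large fixed $D$ and all small $\sigma_0$, we conclude that $t_0-D\le t_\omega^\varepsilon\le t_0+D$. ∎
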